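# NECESSARY AND SUFFICIENT CONVERGENCE CRITERIA FOR TWO CLASSES OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton-like methods in Banach spaces with two majorizing sequences, one for the drift of the iterates and one for their oscillation. It contains the unifying criterion of Argyros (2002) and its later recursive refinement. For two classes of problems the new criterion is necessary and sufficient for convergence on the whole class, and all its error bounds are attained. The first class, in arbitrary Banach spaces, consists of smooth operators with a power series majorant plus a Lipschitz term; this term and the error in the derivative may have general monotone majorants. The second is given by Argyros's hypotheses alone, with a Lipschitz modulus and a matching center majorant, in spaces with the three-ball property. In particular, if a Lipschitz derivative is known up to an error $\mu$, the gap between the convergence and solvability thresholds has exact order $\mu^2$. The earlier criteria leave a gap of order $\mu$.

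*Mathematics Subject Classification*: 65J15, 47J25, 49M15, 46B20.

*Key words and phrases*: Newton-like method, semilocal convergence, majorizing sequence, optimal error bound, non-differentiable term, three-ball property.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D=\bar U(x_0,R)$ be a closed ball in $X$, and let $F:D\to Y$ be continuous. We seek a solution of

$$F(x)=0\tag{1}$$

by the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0),\tag{2}$$

in which $A(x)\in L(X,Y)$ stands in for the derivative. We say that the method *succeeds* if it is well defined, stays in $D$ and converges to a solution. Throughout, $\Gamma=A(x_0)^{-1}$ exists and

$$\|\Gamma F(x_0)\|\le a,\qquad 0<a\le R.\tag{3}$$

Building on work of Dennis [7], Yamamoto [13], Zabrejko and Nguen [14], and Chen and Yamamoto [6], Argyros [1] considered differentiable $F$ such that, for $x,y\in D$,

$$\|\Gamma[F'(y)-A(x)]\|\le w_1(\|y-x\|)+v_1(\|x-x_0\|)+v_0,\tag{4}$$

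$$\|\Gamma[A(x)-A(x_0)]\|\le w_0(\|x-x_0\|).\tag{5}$$

The majorants are non-decreasing and $w_1(0)=v_1(0)=0$. His Theorem 1 gives convergence when

$$\varphi(r)=a-r+\int_0^r w(\tau)\,d\tau,\qquad w(r)=\sup_{0\le t\le r}\{w_1(r-t)+v_1(t)+v_0+w_0(t)\},$$

has a unique zero in $[0,R]$ and $\varphi(R)\le0$. The weaker criteria known to us, such as those in [2]–[5] and [8], ensure convergence of the sequence $t_0=0$, $t_1=a$,

$$t_{n+1}-t_n=\frac{\int_0^{t_n-t_{n-1}}w_1(\tau)\,d\tau+[v_1(t_{n-1})+v_0](t_n-t_{n-1})}{1-w_0(t_n)},\tag{6}$$

or of a variant with other majorants or a better first step. They all bound $\|x_n-x_0\|$ by the length of the path travelled. This is wasteful, because an inaccurate $A(x)$ can make the iterates oscillate without carrying them away from $x_0$.

Theorem 1 below majorizes drift and oscillation separately, and contains (6). Theorems 2 and 3 show that the resulting criterion and error bounds are best possible for the two classes described in the abstract.

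The gain is easily seen in the case

$$w_1(r)=Kr,\quad v_1=0,\quad v_0=\mu\in(0,\tfrac13),\quad w_0(r)=Kr+2\mu,\quad R\ge(1-\mu)/K,\tag{7}$$

where (5) follows from (4). Put $h=Ka$. A solution is guaranteed to exist only if $2h\le(1-\mu)^2$. The theorem of [1] requires $2h\le(1-3\mu)^2$, and (6) requires $2h\le(1-3\mu)^2/(1-2\mu)$. For both of our classes the exact threshold $h^*(\mu)$ satisfies

$$4\mu^2\le(1-\mu)^2-2h^*(\mu)\le32\mu^2,\qquad h^*(\mu)\sim\tfrac49(1-3\mu)\quad(\mu\to\tfrac13).$$

In real Hilbert spaces, (4) with (7) also gives a gap $O(\mu^2)$. We do not claim an exact criterion for (4)–(5) with arbitrary majorants in arbitrary spaces. What we obtain in that generality is stated in Remark 1.

Comparing a perturbed iteration with an unperturbed one is an old device; see [12, Chapter 12]. Ferreira and Svaiter [10] use a two-parameter majorant for inexact Newton steps. Their second parameter is a non-decreasing excess in the residual, whereas ours is a distance that tends to zero. Our extremal example adapts the rule for Strahler numbers, whose link with Newton's method was found by Esparza, Kiefer and Luttenberger; see [9].

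## 2. Semilocal convergence analysis

We use a reference function $B:D\to L(X,Y)$, which enters only the analysis. Call a pair $(x,y)$ *of type* $(t,s)$ if $\|y-x_0\|\le t$, $\|x-y\|\le s$ and $t+s\le R$. Suppose that non-negative functions $c,w_0,\Omega,\Psi,\kappa$ satisfy, for all such pairs,

$$\|\Gamma[B(y)-A(x_0)]\|\le c(t),\qquad\|\Gamma[A(y)-A(x_0)]\|\le w_0(t),\tag{8}$$

$$\|\Gamma[F(x)-F(y)-B(y)(x-y)]\|\le\Omega(t,s),\tag{9}$$

$$\|\Gamma[F(x)-F(y)-A(x)(x-y)]\|\le\Psi(t,s),\tag{10}$$

$$\|\Gamma[A(x)-B(y)]\|\le\kappa(t,s).\tag{11}$$

Let $a_1\ge\|\Gamma F(x_1)\|$. Put $t_0=e_0=e_1=0$, $t_1=d_0=a$, and for $n\ge1$

$$\begin{gathered}d_n=\frac{a_n}{1-c(t_n)},\qquad t_{n+1}=t_n+d_n,\qquad a_{n+1}=\Omega(t_n,d_n),\\ e_{n+1}=\frac{\Psi(t_n,e_n)+\kappa(t_n,e_n)\,d_n}{1-w_0(t_n+e_n)}.\end{gathered}\tag{12}$$

Our criterion is

$$t_n+e_n\le R,\quad c(t_n)<1,\quad w_0(t_n+e_n)<1\quad(n\ge1),\qquad e_n\to0.\tag{C}$$

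Under (C), $t_n$ increases to a limit $t^*\le R$.

**THEOREM 1.** *Assume (3), (8)–(11) and (C). Then the method (2) succeeds. Its limit satisfies $\|x^*-x_0\|\le t^*$, and for $n\ge0$*

$$\|x_n-x_0\|\le t_n+e_n,\qquad\|x_{n+1}-x_n\|\le d_n+e_n+e_{n+1},\qquad\|x^*-x_n\|\le t^*-t_n+e_n.\tag{13}$$

*Proof.* After translating and multiplying by $\Gamma$, we may assume $x_0=0$, $Y=X$ and $A(0)=I$. We do the same in later proofs. Put $y_0=x_0$ and $y_1=x_1$. We construct points $y_n$ with

$$\|y_n\|\le t_n,\qquad\|F(y_n)\|\le a_n,\qquad\|x_n-y_n\|\le e_n.\tag{14}$$

This holds for $n=1$. Suppose it holds for $n$. By (8), (C) and the Banach lemma, $B(y_n)$ and $A(x_n)$ are invertible, with

$$\|B(y_n)^{-1}\|\le\frac1{1-c(t_n)},\qquad\|A(x_n)^{-1}\|\le\frac1{1-w_0(t_n+e_n)}.$$

Let $y_{n+1}=y_n-B(y_n)^{-1}F(y_n)$. By (9) and (11),

$$\begin{gathered}\|y_{n+1}-y_n\|\le d_n,\qquad\|F(y_{n+1})\|\le a_{n+1},\\ \|F(y_n)+A(x_n)(y_{n+1}-y_n)\|\le\kappa(t_n,e_n)\,d_n.\end{gathered}\tag{15}$$

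The rest of the proof uses only (15), and not $B$. From (2),

$$\begin{aligned}A(x_n)(x_{n+1}-y_{n+1})={}&-[F(x_n)-F(y_n)-A(x_n)(x_n-y_n)]\\&-[F(y_n)+A(x_n)(y_{n+1}-y_n)].\end{aligned}$$

Hence (10) and (15) give $\|x_{n+1}-y_{n+1}\|\le e_{n+1}$, which completes the induction.

By (15), $y_n$ converges to some $x^*$ with $\|x^*-y_n\|\le t^*-t_n$. Since $\|F(y_n)\|\le a_n\le d_n\to0$, we have $F(x^*)=0$. The bounds (13), and with them $x_n\to x^*$, follow from (14) and (15). ∎

The next lemma verifies (C) from finitely many $e_n$.

**LEMMA 1.** *Let $w_0$, $\kappa$ and $\Psi(t,s)/s$ be non-decreasing in each variable, with $\Psi(t,0)=0$. Suppose that $c(t_n)<1$ for all $n\ge1$, that $t_n\to t^*$, and that the inequalities in (C) hold for $n<N$. If some $M\in(0,R-t^*]$ satisfies*

$$\frac{\Psi(t^*,M)}M+w_0(t^*+M)<1,\qquad e_N+\frac{\kappa(t^*,M)(t^*-t_N)}{1-w_0(t^*+M)}\le M,$$

*then (C) holds.*

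*Proof.* Put $L=\kappa(t^*,M)/[1-w_0(t^*+M)]$. By the first inequality there is $\theta<1$ such that $e_n\le M$ implies $e_{n+1}\le\theta e_n+Ld_n$. By induction, $e_n\le e_N+L(t_n-t_N)\le M$ for $n\ge N$. As $d_n\to0$, also $e_n\to0$. ∎

**REMARK 1.** Assume (4) and (5). The mean value inequality allows us to take

$$\Psi(t,s)=\int_0^sw_1(\tau)\,d\tau+[v_1(t+s)+v_0]s,\qquad a_1=\int_0^aw_1(\tau)\,d\tau+v_0a.$$

(a) Choose $B=A$, $c=w_0$ and $\Omega(t,s)=\int_0^sw_1(\tau)\,d\tau+[v_1(t)+v_0]s$. We may take $\kappa(t,0)=0$. Then $e_n=0$ for all $n$, and $t_n$ is the sequence (6). The majorizing sequence of [1], given by $r_0=0$ and $r_{n+1}=r_n+\varphi(r_n)/[1-w_0(r_n)]$, satisfies $r_1\ge a$ and

$$\varphi(r_{n+1})=\int_{r_n}^{r_{n+1}}[w(\tau)-w_0(r_n)]\,d\tau\ge\Omega(r_n,r_{n+1}-r_n).$$

By induction $d_n\le r_{n+1}-r_n$. Thus Theorem 1 contains the convergence statement and the error bounds of [1, Theorem 1]. Since (8)–(11) are used only at the points $x_n,y_n$, they may be restricted, as in [4], to any set known to contain these points.

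(b) Choose instead $B\equiv A(x_0)$, $c=0$, $\kappa(t,s)=w_0(t+s)$ and $\Omega(t,s)=\int_t^{t+s}[w_1(\tau)+v_0]\,d\tau$. Then $t_{n+1}=a+\Omega(0,t_n)$. In the case (7), suppose that

$$h\le(1-3\mu)/6.$$

Then $t^*\le2a$, $w_0(4a)\le2/3$ and $3\mu+5h<1$, so Lemma 1 applies with $N=1$ and $M=2a$. As $\mu\to1/3$, this range of $h$ exceeds that of (6) by an unbounded factor (see Remark 3(a)). So Theorem 1 is strictly stronger under (3)–(5) alone, with no restriction on the spaces.

(c) Uniqueness does not depend on the method. By (4) with $x=x_0$ and the mean value inequality, $x^*$ is the only solution in $\bar U(x_0,R_0)$, $R_0\le R$, whenever $v_0+\int_0^1w_1((1-\theta)t^*+\theta R_0)\,d\theta<1$.

## 3. Sharpness analysis

Let $c,p,q:[0,R]\to[0,\infty)$ be non-decreasing, with $c,p$ continuous and $c(0)\le q(0)$. Call a problem *admissible* if (3) holds, $F=F_1+F_2$ with $F_1$ Fréchet differentiable, and for all pairs of type $(t,s)$

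$$\|\Gamma[F_1'(x_0)-A(x_0)]\|\le c(0),\qquad\|\Gamma[F_1'(x)-F_1'(y)]\|\le c(t+s)-c(t),\tag{16}$$

$$\|\Gamma[F_2(x)-F_2(y)]\|\le\int_t^{t+s}p(\tau)\,d\tau,\qquad\|\Gamma[A(y)-F_1'(y)]\|\le q(t).\tag{17}$$

These are conditions of the kind used in [14] and [6]. Integrating along segments gives (8)–(11) with $B=F_1'$, $w_0=c+q$ and

$$\begin{aligned}\Omega(t,s)&=\int_t^{t+s}[c(\tau)-c(t)+p(\tau)]\,d\tau,\\ \Psi(t,s)&=\int_t^{t+s}[c(t+s)-c(\tau)+p(\tau)]\,d\tau+q(t+s)s,\\ \kappa(t,s)&=c(t+s)-c(t)+q(t+s).\end{aligned}\tag{18}$$

We take $a_1=\int_0^a[c(\tau)+p(\tau)]\,d\tau$. From now on (12) and (C) refer to these choices. By induction,

$$a_n=f(t_n),\qquad f(t)=a-t+\int_0^t[c(\tau)+p(\tau)]\,d\tau.\tag{19}$$

**THEOREM 2.** *Let $c$ be a power series with non-negative coefficients which converges at $R$. Then:*

(i) *The method (2) succeeds for every admissible problem if and only if (C) holds.*

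(ii) *If (C) holds, there is an admissible problem in $\ell^1$ for which all the bounds (13) are equalities for every $n$.*

(iii) *If (C) fails, the method fails for an admissible problem in $\ell^1$.*

*If $p$ is also such a power series, the operator $F$ in (ii) and (iii) can be taken continuously differentiable.*

*Proof.* Sufficiency in (i) is Theorem 1. We prove (ii) and (iii) by one construction.

*Step 1: the operator.* Label and order the unit vectors of the real space $\ell^1$ as

$$u_0<z_1<u_1<z_2<u_2<\cdots.$$

Write $x[b]$ for the coordinate of $x$ at the unit vector $b$, and put $u_k^+=u_{k+1}$, $z_k^+=z_{k+1}$. For $m\ge1$ define a symmetric $m$-linear map $M_m$ by its values on $m$-tuples of unit vectors:

| Largest argument | Further condition | Value |
|---|---|---|
| $u_0$ | none | $u_1$ |
| $u_k$, $k\ge1$ | it occurs once, and no $z_j$ occurs | $u_k$ |
| $u_k$, $k\ge1$ | it is repeated, and no $z_j$ occurs | $u_{k+1}$ |
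| $u_k$, $k\ge1$ | some $z_j$ occurs | $z_{k+1}$ |
| $z_k$ | it occurs once | $z_k$ |
| $z_k$ | it is repeated | $-z_{k+1}$ |

All values have norm one, so $\|M_m\|=1$ on $\ell^1$. Write $c(r)=\sum_{m\ge1}m\gamma_mr^{m-1}$ and set

$$S(x)=\sum_{m\ge1}\gamma_mM_m(x,\dots,x).$$

Take $x_0=0$. Then $\|S'(0)\|\le c(0)$, and for pairs of type $(t,s)$

$$\|S'(x)-S'(y)\|\le\sum_mm\gamma_m[(t+s)^{m-1}-t^{m-1}]=c(t+s)-c(t).$$

Next put $\sigma_b=\sum_{b'\le b}|x[b']|$ and

$$P(x)=\sum_b\Big(\int_{\sigma_b-|x[b]|}^{\sigma_b}p(\tau)\,d\tau\Big)b^+.$$

Consider $P$ on non-negative vectors supported in a fixed finite initial set of coordinates. Since $p$ is non-decreasing, the Jacobian has non-negative entries. The coordinates of $P(x)$ sum to $\int_0^{\|x\|}p(\tau)\,d\tau$, so each column of the Jacobian sums to $p(\|x\|)$. Hence

$$\|P(x)-P(y)\|\le\int_t^{t+s}p(\tau)\,d\tau$$

for such pairs of type $(t,s)$. Taking absolute values of coordinates and truncating extends this to all pairs of type $(t,s)$.

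If $p(r)=\sum m\pi_mr^{m-1}$ with $\pi_m\ge0$, we use instead $P(x)=\sum\pi_mN_m(x,\dots,x)$, where the $m$-linear map $N_m$ sends a tuple with largest argument $b$ to $b^+$. This operator is continuously differentiable, obeys the same estimate, and agrees with the former one on non-negative vectors.

Define $F_1(x)=x-au_0-S(x)$ and $F_2=-P$.

*Step 2: identities.* As far as (12) is defined, put

$$y_n=\sum_{k<n}d_ku_k,\qquad\xi_n=y_n+e_nz_n\qquad(n\ge1).$$

Let $t=t_n$ and $0\le\theta\le R-t$. Write $c_\theta=c(t+\theta)-c(t)$. Then

$$\begin{aligned}S'(y_n+\theta u_n)u_n&=c(t)u_n+c_\theta u_{n+1},\\ S'(y_n+\theta z_n)u_n&=c(t)u_n+c_\theta z_{n+1},\\ S'(y_n+\theta z_n)z_n&=c(t)z_n-c_\theta z_{n+1},\\ S'(y_n+\theta z_n)z_{n+1}&=c(t+\theta)z_{n+1}.\end{aligned}\tag{20}$$

Indeed, $y_n$ is a non-negative combination, of total weight $t$, of vectors $u_k<z_n$. In each multilinear expansion the terms free of $\theta$ have total weight $c(t)$, and the others have total weight $c_\theta$. The table gives their directions. Also,

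$$P(y_n+\theta b)-P(y_n)=\Big(\int_t^{t+\theta}p(\tau)\,d\tau\Big)b^+\qquad(b=z_n\text{ or }u_n).\tag{21}$$

We claim that $F(y_n)=-a_nu_n$ whenever $t_n\le R$. For $n=1$ this follows from the first row of the table and the definition of $P$. If it holds for $n$, the first line of (20) and (21) give

$$F(y_{n+1})=[-a_n+(1-c(t_n))d_n]u_n-\Omega(t_n,d_n)u_{n+1}=-a_{n+1}u_{n+1}.$$

*Step 3: the iteration.* Let $\lambda_n(x)=x[u_n]-x[z_n]+x[z_{n+1}]$, a functional of norm one. Set $A(0)=I$ and, for $\xi_n\in D$,

$$A(\xi_n)=I-S'(\xi_n)-q(t_n+e_n)\,\lambda_n(\cdot)\,z_{n+1}.\tag{22}$$

At all other points let $A=I-S'$. If $\xi_m=\xi_n$ with $m>n$, then $d_n=e_n=0$. In that case $\xi_n$ is a zero of $F$, the sequences are constant from $n$ on, and we use the first such index in (22). Since $\|\xi_n\|=t_n+e_n$ and $\|S'(0)\|\le q(0)$, the problem is admissible.

Clearly $x_1=au_0=\xi_1$. Suppose that $x_n=\xi_n$, and that $r=t_n+e_n$ satisfies $r\le R$ and $w_0(r)<1$. Then $A(\xi_n)$ is invertible. By (20)–(22),

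$$\begin{aligned}F(\xi_n)-F(y_n)-A(\xi_n)(e_nz_n)&=-\Psi(t_n,e_n)z_{n+1},\\ F(y_n)+A(\xi_n)(d_nu_n)&=-\kappa(t_n,e_n)d_nz_{n+1},\\ A(\xi_n)(e_{n+1}z_{n+1})&=[1-w_0(r)]e_{n+1}z_{n+1}.\end{aligned}$$

For the first identity we used $\lambda_n(z_n)=-1$ and

$$S(\xi_n)-S(y_n)-S'(\xi_n)(e_nz_n)=\Big(\int_0^{e_n}[c(r)-c(t_n+\theta)]\,d\theta\Big)z_{n+1},$$

which comes from the third line of (20). Adding the three identities and using (12), we get

$$F(\xi_n)+A(\xi_n)(\xi_{n+1}-\xi_n)=0.$$

Thus $x_{n+1}=\xi_{n+1}$.

*Step 4: conclusion.* If (C) holds, then $x_n=\xi_n$ for all $n\ge1$ and $x^*=\sum_kd_ku_k$. Computing $\ell^1$ norms gives equality in (13). This proves (ii).

If (C) fails, then, since $c\le w_0$, one of three things happens.

- All the inequalities in (C) hold, but $e_n\not\to0$. Then $\|x_{n+1}-x_n\|\ge e_n$, so the method diverges.
- At the first index $n$ where an inequality fails, $t_n+e_n>R$. Then $x_n\notin D$.
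- At that index, $r=t_n+e_n\le R$ and $w_0(r)\ge1$. Divide by $w_0(r)$ all values of the $M_m$ with largest argument $z_{n+1}$, and also the last term of (22) for this $n$. The problem remains admissible. The iterates $x_1,\dots,x_n$ are unchanged, since their computation involves no argument beyond $z_n$. Now $A(x_n)z_{n+1}=0$, so the next step is undefined. ∎

We next remove the splitting $F=F_1+F_2$ and work with (4) and (5) alone. A real Banach space has the *three-ball property* (the 3.2 intersection property) if any three closed balls that meet pairwise have a common point. Real $L^1$ spaces and spaces $C(T)$ with $T$ compact Hausdorff have it [11]. So do, in particular, $\ell^1$ and $\mathbb R^d$ with the sum or maximum norm.

**THEOREM 3.** *Let $w_1(r)=Kr$ and $w_0(r)=Kr+v_1(r)+\bar v_0$, where $0\le\bar v_0\le2v_0$ and $v_1$ is any non-decreasing function with $v_1(0)=0$. In (18) take*

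$$c(r)=Kr+\tfrac12\bar v_0,\qquad p=v_0-\tfrac12\bar v_0,\qquad q(r)=v_1(r)+\tfrac12\bar v_0.$$

*Then (C) is necessary and sufficient for (2) to succeed for all $F,A$ satisfying (3)–(5) on spaces $X$ with the three-ball property. Under (C), the bounds (13) hold and are attained.*

*Proof.* For these $c,p,q$, the example of Theorem 2 has $S$ quadratic with $K$-Lipschitz derivative, and $P$ linear of norm $p$. It satisfies (4) and (5), because $p+q=v_0+v_1$ and $c+q=w_0$. This gives necessity and attainment.

Conversely, assume (C). By Remark 1, the values of $a_1$ and $\Psi$ chosen above are valid under (4). By the proof of Theorem 1, it is therefore enough to construct, given (14), a point $y_{n+1}$ satisfying (15).

Write $t=t_n$, $\kappa=\kappa(t_n,e_n)$, $G(x)=x-F(x)$ and $E=I-A(x_n)$. Put

$$\eta_k=c(t)^ka_n,\qquad\rho_k=t+\sum_{j<k}\eta_j,\qquad\beta_k=\int_{\rho_k}^{\rho_{k+1}}[K(\tau-t)+p]\,d\tau\qquad(k\ge0).$$

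Then $\sum\eta_k=d_n$ and $\sum\beta_k=a_{n+1}$.

Start with $\zeta_0=y_n$ and $\delta_0=-F(y_n)$. Suppose that $\|\zeta_k-y_n\|\le\rho_k-t$ and $\|\delta_k\|\le\eta_k$. Let $\zeta_{k+1}=\zeta_k+\delta_k$ and $g_k=G(\zeta_{k+1})-G(\zeta_k)$. From (4) at $x_0$, (5) at $x_n$ and (4) at $x_n$, respectively,

$$\|g_k\|\le c(t)\eta_k+\beta_k,\qquad\|E\delta_k\|\le c(t)\eta_k+\kappa\eta_k,\qquad\|g_k-E\delta_k\|\le\beta_k+\kappa\eta_k.\tag{23}$$

So the balls

$$\bar U(0,c(t)\eta_k),\qquad\bar U(g_k,\beta_k),\qquad\bar U(E\delta_k,\kappa\eta_k)$$

meet pairwise. Let $\delta_{k+1}$ be a common point. Then $\|\delta_{k+1}\|\le\eta_{k+1}$, and the construction continues.

Put $y_{n+1}=\lim\zeta_k$, so that $\|y_{n+1}-y_n\|\le d_n$. Telescoping gives

$$F(y_{n+1})=\sum_{k\ge0}(\delta_{k+1}-g_k),\qquad F(y_n)+A(x_n)(y_{n+1}-y_n)=\sum_{k\ge0}(\delta_{k+1}-E\delta_k).$$

These sums have norms at most $a_{n+1}$ and $\kappa d_n$. This is (15). ∎

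**REMARK 2.** (a) For $\bar v_0=2v_0$, condition (5) in Theorem 3 follows from (4). So in these spaces Theorem 3 gives the exact criterion under (4) alone, for $w_1(r)=Kr$ and arbitrary $v_1,v_0$.

(b) For $q=0$ we have $e_n=0$, and (C) reduces to the majorant criterion of [14]. The extremal function $A$ in (22) is in general discontinuous, as (4), (5) and (17) permit.

## 4. Explicit criteria

Consider the case (7), so that $c(r)=Kr+\mu$, $p=0$ and $q=\mu$. Let $h^*(\mu)$ be the supremum of those $h=Ka$ for which (C) holds. Lowering $a$ shrinks the class of admissible problems, so by Theorem 2 the criterion holds for all $h<h^*(\mu)$. Thus $h^*(\mu)$ is the exact convergence threshold in both of the following settings:

- arbitrary Banach spaces, with $\Gamma F'$ being $K$-Lipschitz and $\|\Gamma[A(x)-F'(x)]\|\le\mu$ on $D$;
- spaces with the three-ball property, under (4) alone.

**THEOREM 4.** *In the case (7):*

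(i) *Criterion (C) holds if $2h\le(1-\mu)^2-(45\mu/8)^2$, and fails if $2h>(1-\mu)^2-4\mu^2$.*

(ii) *$h^*(\mu)/(1-3\mu)\to4/9$ as $\mu\to1/3$.*

(iii) *If $X$ is a real Hilbert space, (3) and (4) hold, and $2h\le(1-\mu)^2-10^8\mu^2$, then (2) succeeds.*

*Proof.* Rescale the norm so that $K=1$. Put $s_n=1-\mu-t_n$ and $\sigma^2=(1-\mu)^2-2h$. By (12) and (19), for $n\ge1$,

$$d_n=\frac{s_n^2-\sigma^2}{2s_n},\qquad e_{n+1}=\frac{e_n^2/2+\mu e_n+(e_n+\mu)d_n}{s_n-\mu-e_n}.\tag{24}$$

Criterion (C) says that $s_n-\mu-e_n>0$ for all $n\ge1$ and $e_n\to0$. If $\sigma>0$, then $s_1>\sigma$ and $s_{n+1}=(s_n^2+\sigma^2)/(2s_n)$ decreases to $\sigma$.

(i) Let $\sigma\ge45\mu/8$ and $M=5\mu/3$. By the arithmetic–geometric mean inequality,

$$Ms_n-(M+\mu)d_n=\frac{\mu s_n}3+\frac{4\mu\sigma^2}{3s_n}\ge\frac{4\mu\sigma}3\ge\frac{15}2\mu^2=\frac32M^2+2\mu M.$$

Since also $s_n-\mu-M>0$, it follows from (24) that $e_n\le M$ implies $e_{n+1}\le M$. So $e_n\le M$ for all $n$, and (24) gives $e_{n+1}\le\frac{44}{71}e_n+d_n$. Hence $e_n\to0$.

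Conversely, if (C) holds, then $f(t^*)=0$, so $\sigma^2\ge0$ and $s_n\to\sigma\ge0$. For $n\ge2$ we have $e_n>0$ and $e_{n+1}\ge\mu e_n/(s_n-\mu)$. If $\sigma<2\mu$, then $e_n$ eventually increases, a contradiction.

(ii) Put $\varepsilon=1-3\mu$ and $h=\alpha\varepsilon$ with $\alpha>0$ fixed. As $\varepsilon\to0$,

$$t_2=\tfrac32h+O(\varepsilon^2),\qquad t^*=\tfrac32h+O(\varepsilon^2),\qquad e_2=\tfrac12h+O(\varepsilon^2).$$

The first inequality of Lemma 1 reads $\frac32M+t^*<\varepsilon$. If $\alpha<4/9$, the lemma therefore applies for small $\varepsilon$, with $N=2$ and $M=(1+\eta)h/2$ for a small fixed $\eta>0$.

On the other hand, if $e_n>0$ and

$$\tfrac32e_n+t_n>1-3\mu,\tag{25}$$

then either the denominator of $e_{n+1}$ in (24) is not positive, or $e_{n+1}>e_n$ and (25) persists. In both cases (C) fails. If $\alpha>4/9$ and $\varepsilon$ is small, (25) holds at $n=2$.

(iii) Repeat the construction of Theorem 3 with $E=I-A(y_n)$. Then (23) holds with $\mu$ in place of $\kappa$. Take a plane triangle whose sides are the three bounds in (23). The map sending its vertices to $0$, $g_k$, $E\delta_k$ is non-expansive. By Kirszbraun's theorem it extends non-expansively to the point that divides the first side into parts $c(t)\eta_k$ and $\beta_k$. Let $\delta_{k+1}$ be the image of that point. By Stewart's formula and $\beta_k\le d_n\eta_k$,

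$$\|\delta_{k+1}\|\le c(t)\eta_k,\qquad\|\delta_{k+1}-g_k\|\le\beta_k,\qquad\|\delta_{k+1}-E\delta_k\|^2\le(\mu^2+4\mu d_n)\eta_k^2.$$

By (4), $\|A(x_n)-A(y_n)\|\le e_n+2\mu$. Hence (15) holds with $e_n+3\mu+2\sqrt{\mu d_n}$ in place of $\kappa(t_n,e_n)$. Redefine $e_{n+1}$ by using this factor instead of $e_n+\mu$ in (24).

Let $\theta=\sqrt{\mu/s_n}\le1/100$, and suppose $e_n\le7\sqrt{\mu s_n}=7\theta s_n$. Since $d_n\le s_n/2\le s_{n+1}$,

$$e_{n+1}\le\theta s_n\,\frac{49\theta/2+7\theta^2+(7+3\theta+\sqrt2)/2}{1-7\theta-\theta^2}\le4.81\sqrt{\mu s_n}\le7\sqrt{\mu s_{n+1}}.$$

So this bound holds for all $n$. It gives $s_n-\mu-e_n>0$ and $e_{n+1}\le0.04e_n+0.1d_n$, whence $e_n\to0$. The proof of Theorem 1 now applies. ∎

**REMARK 3.** (a) In the case (7), induction shows that the numerator in (6) equals

$$\tfrac12Kt_n^2-(1-3\mu)t_n+(1-2\mu)a.$$

So (6) can converge only if $2h\le(1-3\mu)^2/(1-2\mu)$. This falls short of $(1-\mu)^2$ by $2\mu+O(\mu^2)$ as $\mu\to0$, and it vanishes quadratically as $\mu\to1/3$. By Theorem 4, the true orders for our two classes are $\mu^2$ and $1-3\mu$. No criterion can go past $2h\le(1-\mu)^2$, as the scalar example $F=-f$ shows. We have not tried to optimize the constant in (iii).

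(b) Let $K=1$ and $\mu=0.1$. For $h=0.36$ we find $t^*=0.6$, $t_3=0.5959\ldots$ and $e_3=0.0576\ldots$, so Lemma 1 applies with $N=3$ and $M=0.065$. For $h=0.365$ we find $t_3>0.611$ and $e_3>0.066$, so (25) holds. The admissible ranges compare as follows.

| Criterion | Bound on $h$ |
|---|---|
| Theorem 1 of [1] | $0.245$ |
| Convergence of (6) | at most $0.30625$ |
| Criterion (C), which is exact | between $0.36$ and $0.365$ |
| Existence of a solution | $0.405$ |
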